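# A Near-Optimal Evolutionary Strategy for Convex Optimization under Random Pass/Fail Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary strategies often treat unrelaxable constraints with the extreme barrier: a run that violates them has value $+\infty$ and reveals nothing else. In policy search these constraints are also random, because each episode meets a new scenario. We determine the cost of this feedback when every scenario is convex, costs are bounded, and a small ball that rarely fails is known. In dimension $n$, we give a covariance-adapting strategy that returns, with high probability, a point whose failure probability is at most $\delta$ and whose cost is at most $\varepsilon$ above that of the best almost surely feasible point. It uses $\tilde O(n^3/\delta+n^3\sigma^2/\varepsilon^2)$ episodes, where $\sigma$ is the noise level of the cost. Only $\tilde O(n^3)$ of them fail, whatever $\delta$, $\sigma$ and the number of constraints. Conversely, for small $\varepsilon$ and $\delta\le1/4$, every algorithm needs $\Omega(n^3)$ failures and $\Omega(n^3/\delta)$ episodes in the worst case, already for a known linear cost and one random linear constraint. The lower bound on episodes persists when exact constraint values are revealed.

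## 1 INTRODUCTION

Evolutionary strategies (ES) are attractive in reinforcement learning because they ask little of the environment. They sample policy parameters, run an episode and look at the outcome (Salimans et al., 2017). In safety-critical tasks the outcome may be a failure: a robot falls or a simulator aborts. Such an episode yields no cost and no measure of the violation. It is also the most expensive kind of episode.

Diouane, Lucchi and Patil (2022) extended ES with the extreme barrier to noisy problems. Their guarantee is asymptotic stationarity along limiting search directions, and they list rates as an open direction. They assume that the error in the constraint estimates is almost surely bounded by a multiple of the step size, so the randomness of the feasibility test must vanish as the method converges. They do not bound the number of offspring that fail. We ask how many episodes, and how many failures, are needed when the test remains random.

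Each episode draws an independent scenario $\omega$, which is never observed. The scenario determines a set $K_\omega\subset\mathbb R^n$ and a cost $F_\omega$. An episode at $x$ returns only
$$
\tilde F_\omega(x)=\begin{cases}F_\omega(x)&\text{if }x\in K_\omega,\\ +\infty&\text{otherwise (a failure).}\end{cases}\tag{1}
$$
Define the failure probability, the mean cost and the optimal values
$$
p(x)=\mathbb P(x\notin K_\omega),\qquad f(x)=\mathbb E\big(F_\omega(x)\mid x\in K_\omega\big),\qquad f_\eta=\inf\{f(x):p(x)\le\eta\}.
$$
We seek a point $\hat x$ with
$$
p(\hat x)\le\delta\qquad\text{and}\qquad f(\hat x)\le f_0+\varepsilon.\tag{2}
$$
We assume that $K_\omega$ and $F_\omega$ are convex and bounded, and that a known ball lies in $K_\omega$ with high probability. No smoothness is needed. The notation $\tilde O$ hides powers of the logarithms of $n$, $1/\varepsilon$, the inverse error probability, and the ratio of the outer and inner radii.

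Our contributions are the following.

- **An upper bound.** A covariance-adapting ES achieves (2) with $\tilde O(n^3/\delta+n^3\sigma^2/\varepsilon^2)$ episodes, of which $\tilde O(n^3)$ fail (Theorem 3). The bound on failures holds on every run and involves neither $\delta$ nor $\sigma$.
- **Matching lower bounds.** For large $n$, small $\varepsilon$ and $\delta\le 1/4$, every algorithm needs $\Omega(n^3\log(1/\varepsilon))$ failures and $\Omega(n^3\log(1/\varepsilon)/\delta)$ episodes (Theorem 5). The failure complexity is therefore $\tilde\Theta(n^3)$. The episode complexity is $\tilde\Theta(n^3/\delta)$ whenever $\sigma^2\delta\le\varepsilon^2$, and in particular for noiseless costs.
- **A limit on richer feedback.** If $\lambda\le n/8$ simultaneously chosen offspring share each scenario and see exact constraint values, $\Omega(n^3/(\lambda^2\delta))$ scenarios are still needed. Numerical constraint values and mirrored sampling therefore cannot lower the exponent.

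## 2 RELATED WORK

**Evolutionary strategies with constraints.** The extreme barrier (Audet and Dennis, 2006) was combined with a sufficient decrease condition for ES by Diouane et al. (2015, 2022). Those results allow nonconvex problems, which ours do not, but give no rates. Chen and Kelley (2016) study the convergence of direct search with hidden constraints and Monte Carlo evaluations. Our update is a natural evolution strategy (Wierstra et al., 2008) with a binary fitness. Shrinking the covariance along infeasible steps is a heuristic of Arnold and Hansen (2012).

**Random constraints and membership oracles.** When scenarios are fully observed, $\tilde O(n/\delta)$ of them suffice for a known convex cost (Calafiore and Campi, 2006; Campi and Garatti, 2008). When the feasible set is fixed and costs are exact, $\tilde O(n^2)$ membership and evaluation queries suffice (Lee, Sidford and Vempala, 2018). Our lower bound shows that a random set costs a further factor of $n$ in failures. Log-barrier methods avoid failures altogether, but they need numerical measurements of smooth constraints (Usmanova et al., 2022).

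**Noisy zeroth-order convex optimization.** With no constraints or a known feasible set, regret $\tilde O(n^{3/2}\sqrt T)$ is attainable, which corresponds to $\tilde O(n^3/\varepsilon^2)$ evaluations (Lattimore and György, 2023; Fokkema et al., 2024; Bakhtiari et al., 2026). Subcubic bounds have recently been announced (arXiv:2612.49284). Rajaraman and Han (2026) prove a lower bound of order $\min\{n^{5/2}/\varepsilon^2,n^2/\varepsilon^4\}$.

We borrow several ideas from this area. Comparing a distribution with its contraction towards a minimizer goes back to Bubeck, Lee and Eldan (2017). Balancing a Mahalanobis distance against a log-determinant follows Lattimore and György (2023). Lee and Valiant (2016) smooth the logarithm of random star-convex functions with a common minimizer, and our small powers play the same role. Our hard problems adapt the hidden tube of Rajaraman and Han (2026). Fisher information arguments for such tubes appear in their work and in arXiv:2612.50388.

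We know of no earlier result that determines the dimension dependence for the oracle (1).

## 3 METHOD

### 3.1 The proposed framework

Let $n\ge2$, and let $B(0,R)$ denote the closed Euclidean ball of radius $R$.

**Mutations.** A mutation is $z=s\theta$, where $\theta$ is uniform on the unit sphere and $s^2$ is an independent $\chi^2$ variable with five degrees of freedom. Its density is $q(z)\propto\|z\|^{5-n}e^{-\|z\|^2/2}$. Put
$$
\psi=s^2-5,\qquad g=-\nabla\log q(z)=\frac{n+\psi}{s}\,\theta,\qquad H=gz^\top-I=(n+\psi)\theta\theta^\top-I.
$$
Here $g$ and $H$ are the scores of the sampling distribution with respect to its location and its shape. Note that $\operatorname{tr}H=\psi$.

**Retreats.** A failure far outside $K_\omega$ says little about where $K_\omega$ lies. We therefore pull each offspring towards the origin by a random factor that ranges over many scales. The target for the cost is relaxed accordingly.

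> **Algorithm 1: ES for a target level $\tau\in[0,1]$**
>
> Set $x_0=0$ and $A_0=RI$. For $k=0,\dots,N-1$:
>
> **Step 1.** Draw $z\sim q$ and $U$ uniform on $[0,1]$. Set $w=e^{2L}U^{3L}$ and $x^{\rm trial}=(x_k+A_kz)/(1+w)$.
>
> **Step 2.** Run $M$ episodes at $x^{\rm trial}$, stopping at the first failure. Let $\tilde f$ be their average cost, or $+\infty$ after a failure.
>
> **Step 3.** If $\tilde f\le(\tau+2w)/(1+w)$, the iteration is *successful*. In that case, return $x^{\rm trial}$ if $w\le e^{-L}$, and otherwise set $(x_{k+1},A_{k+1})=(x_k,A_k)$.
>
> **Step 4.** If the iteration is unsuccessful, set
> $$A'=A_k(I+\beta H)^{-1},\qquad x'=x_k-(\beta/\nu)A'g.$$
> Let $x_{k+1}$ minimize $\|A'^{-1}(x-x')\|$ over $B(0,R)$. Obtain $A_{k+1}$ from $A'$ by lowering to $R$ every singular value that exceeds $R$.
>
> If the loop ends, return nothing.

> **Algorithm 2: Bisection on the level**
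>
> Set $\tau_-=0$, $\tau_+=1$ and $\hat x=0$. While $\tau_+-\tau_->\varepsilon/8$, run Algorithm 1 up to $\lceil3L\rceil$ times with $\tau=(\tau_-+\tau_+)/2$. If a run returns a point, store it as $\hat x$ and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$. At the end, output $\hat x$.

**Remark 1.** Only unsuccessful iterations move the search distribution. The parents $x_k$ need not be feasible. Each iteration contains at most one failed episode.

### 3.2 Accuracy of the estimates

We put no accuracy requirement on the feasibility test. For the costs we use the following notion.

**Definition 1.** The costs have *noise level* $\sigma$ if, whenever $p(x)<1$,
$$\mathbb E\big(e^{t(F_\omega(x)-f(x))}\mid x\in K_\omega\big)\le e^{\sigma^2t^2/2}\qquad\text{for all }t\in\mathbb R.$$

Costs in $[0,1]$ always have noise level $1/2$. Deterministic costs have noise level $0$.

Fix radii $0<r\le R$ and tolerances $\varepsilon,\delta,\zeta\in(0,1)$. Let $\delta'=\min\{\delta,\varepsilon^2/\sigma^2\}$, with $\delta'=\delta$ if $\sigma=0$. The parameters are
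$$
L=\log\frac{C_0nR}{r\varepsilon\zeta},\qquad\kappa=\frac1{3L},\qquad\nu=\frac{c_1}{L^3},\qquad\beta=\frac{c_2}{n^2L^4},
$$
$$
N=\Big\lceil\frac{54nL}{\beta\kappa}\Big\rceil,\qquad M=\Big\lceil\frac{1000L}{\delta'}\Big\rceil,\qquad\eta=\frac{c_3\delta'}{nL^4}.
$$
The absolute constants are chosen in this order: $c_1$ small, then $c_2$ and $c_3$ small, then $C_0$ large. The letter $C$ denotes absolute constants that do not depend on these four.

### 3.3 Global convergence

All events and functions below are assumed measurable.

**Assumption 1.** Each $K_\omega$ is a closed convex subset of $B(0,R)$, and each $F_\omega:K_\omega\to[0,1]$ is convex.

**Assumption 2.** The scenarios are independent and identically distributed, and the costs have noise level $\sigma$.

**Assumption 3.** $\mathbb P\big(B(0,r)\not\subseteq K_\omega\big)\le\eta$.

**Decrease of a Lyapunov function.** Fix $x_*$ with $p(x_*)\le\eta$. Consider the $2n$ reference points
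$$\mathcal R=\{(1-\varepsilon/8)x_*\pm(\varepsilon r/8)e_i:\ i=1,\dots,n\}\subset B(0,R),$$
and for $x\in\mathcal R$ define
$$
\Phi_k(x)=\frac\nu2\|A_k^{-1}(x-x_k)\|^2+\log|\det(A_k/R)|.
$$
Let $\mathcal F_{k-1}$ denote the history of Algorithm 1 before iteration $k$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $f(x_*)+\varepsilon/4\le\tau\le1$, and let $x\in\mathcal R$. There are $\mathcal F_k$-measurable variables $X_k$ such that $\Phi_{k+1}(x)-\Phi_k(x)\le X_k$ whenever iteration $k$ does not return a point. If iteration $k$ is reached with $\max_{\mathcal R}\Phi_k\le2nL$, then*
$$
\mathbb E(X_k\mid\mathcal F_{k-1})\le-\frac{\beta\kappa}6,\qquad\mathbb E(X_k^2\mid\mathcal F_{k-1})\le\frac{C\beta^2n^2L^4}{c_1}.
$$

The function $\Phi_k$ cannot be very negative at all reference points simultaneously. Its decrease therefore forces the run to stop.

**Corollary 2.** *Under the hypotheses of Theorem 1, Algorithm 1 returns a point with probability at least $1/2$.*

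**Main convergence theorem.**

**Theorem 3.** *Under Assumptions 1–3, with probability at least $1-\zeta$, the output of Algorithm 2 satisfies*
$$p(\hat x)\le\delta\qquad\text{and}\qquad f(\hat x)\le f_\eta+\varepsilon\le f_0+\varepsilon.$$
*On every run, the number of failed episodes is $O(n^3L^8)$ and the total number of episodes is*
$$O\Big(n^3L^9\Big(\frac1\delta+\frac{\sigma^2}{\varepsilon^2}\Big)\Big).$$

**Corollary 4.** *Let Assumptions 1 and 2 hold, let each $\tilde F_\omega$ be lower semicontinuous, and let $B(0,r)\subseteq K_\omega$ almost surely. Let $\hat x_j$ be the output of Algorithm 2 with $\varepsilon=\zeta=2^{-j}$ and $\delta=4^{-j}$. Almost surely, every limit point of $(\hat x_j)$ minimizes $f$ over $\{p=0\}$.*

**Remark on the assumptions.** Take a linear system with unknown random matrices and disturbances, and let $x$ be a bounded input sequence. In every scenario the trajectory is affine in $x$. Closed convex state constraints and a bounded convex cost then give Assumption 1. Assumption 3 asks for a conservative input, placed at the origin, that tolerates small perturbations. Its margin $r$ enters the bounds only through a logarithm.

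The adjusted barrier of Diouane et al. (2022) is also covered when the sampled cost and constraints are convex. Suppose the constraint estimates have error at most $t$ almost surely and are tested against the tolerance $t$. Then every feasible point of $B(0,R)$ has $p=0$, and every point with $p<1$ violates the true constraints by at most $2t$.

**Remark on the analysis.** The retreat makes the probability of an unsuccessful iteration a small power of a convex function that vanishes on $\mathcal R$. The mutation length fluctuates by a constant factor, so the scale score $\psi$ has size $O(1)$. For Gaussian mutations it has size $\sqrt n$, and our argument would lose a factor of $n$.

## 4 WORST-CASE TEST PROBLEMS

Let $n=2d$ and write $x=(a,b)\in\mathbb R^d\times\mathbb R^d$. The algorithm knows the domain and the cost:
$$
\mathcal X=\{\|a\|\le1,\ \|b\|\le4\sqrt d,\ |b_1|\le2\},\qquad F_\omega(a,b)=(2-b_1)/4.
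$$
A problem is indexed by an unknown matrix $W\in\mathbb R^{d\times d}$, with first row $W_1$, in the set
$$\mathcal G=\{W:\ 1/2\le\|W_1\|\le2,\ \|W\|_{\rm op}\le4\sqrt d\}.$$
A scenario consists of a Bernoulli variable $\chi$ of mean $4\delta$ and an independent standard Gaussian vector $(\xi_0,\xi)\in\mathbb R^{1+d}$. It imposes one linear constraint:
$$
K_\omega=\mathcal X\cap\{c_\omega\le0\},\qquad c_\omega(a,b)=\chi\,\langle\xi,Wa-b\rangle-\varepsilon|\xi_0|.\tag{3}
$$

**Theorem 5.** *There are absolute constants $c,\varepsilon_0,n_0>0$ such that the following holds for even $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $\delta\le1/4$. The problems (3) with $W\in\mathcal G$ satisfy Assumptions 1–3 with $\sigma=0$, $\zeta=1/4$, $R=3\sqrt n$ and $r=\varepsilon^2/n^3$. Consider any randomized algorithm that achieves (2) with probability at least $3/4$ on each of them.*

*(a) If it uses the oracle (1), then on some problem its expected number of failures is at least $c\,n^3\log(1/\varepsilon)$.*

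*(b) Suppose instead that in each round it chooses $\lambda\le n/8$ points and then sees the values of $c_\omega$ at all of them, for one fresh scenario. Then on some problem its expected number of rounds is at least*
$$\frac{c\,n^3\log(1/\varepsilon)}{\lambda^2\delta}.$$

The feedback in (b) with $\lambda=1$ determines (1), so (b) gives the lower bound on episodes. Since $L=O(\log(n/\varepsilon))$ on these problems, Theorems 3 and 5 match up to logarithmic factors.

Only the row $W_1$ determines the optimal $a$, but uncertainty about the other rows masks it. The proof follows the log-determinant of a posterior Fisher information matrix. Solving the problem requires it to grow by order $d\log(1/\varepsilon)$. A Hardy inequality shows that its expected growth is only $O(d^{-2})$ per failure.

## 5 CONCLUSION

For convex problems with random pass/fail constraints and a known ball that rarely fails, the optimal number of failures is cubic in the dimension up to logarithmic factors. An ES with covariance adaptation attains it. The same ES has a near-optimal number of episodes when $\sigma^2\delta\le\varepsilon^2$.

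We have not optimized the logarithmic factors or tested the method numerically, and we do not claim that the term $n^3\sigma^2/\varepsilon^2$ is optimal. It remains open whether a population that shares its scenario can achieve the full gain of $\lambda^2$ allowed by Theorem 5(b).

## A Main analysis

### A.1 Decrease of the Lyapunov function

Fix $x\in\mathcal R$ and an iteration $k$. Let $B_k$ indicate that the iteration is unsuccessful, and let $B_k'$ indicate that it returns a point. Put
$$u=A_k^{-1}(x-x_k),\qquad\alpha=\nu\langle z,u\rangle,$$
$$
Y=\langle g,u\rangle+\nu u^\top Hu-\psi=(1+\alpha)\langle g,u\rangle-\nu\|u\|^2-\psi,
$$
$$
Z=\nu\|Hu\|^2+\|g\|^2/\nu+\|H\|_F^2.
$$

**Lemma 6.** *If iteration $k$ does not return a point, then $\Phi_{k+1}(x)-\Phi_k(x)\le B_k(\beta Y+\beta^2Z)$.*

*Proof.* We may assume $B_k=1$. Since $A'^{-1}(x-x')=u+\beta(Hu+g/\nu)$, passing to $(x',A')$ increases the quadratic term of $\Phi$ by at most
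$$\beta\big(\nu u^\top Hu+\langle g,u\rangle\big)+\beta^2\big(\nu\|Hu\|^2+\|g\|^2/\nu\big).$$
The eigenvalues of $H$ are at least $-4$, and $\beta\le1/8$. As $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, the log-determinant increases by at most $-\beta\psi+\beta^2\|H\|_F^2$.

The projection does not increase $\Phi$, because $x\in B(0,R)$. Lowering a singular value $t>R$ to $R$ decreases the log-determinant by $\log(t/R)$. Since $\|x-x_{k+1}\|\le2R$, it increases the quadratic term by at most $2\nu(1-R^2/t^2)\le4\nu\log(t/R)$. As $\nu\le1/4$, this does not increase $\Phi$ either. ∎

**Lemma 7.** *If $\max_{\mathcal R}\Phi_k\le2nL$, then every $x\in\mathcal R$ satisfies $\Phi_k(x)\ge-6nL$ and $\nu\|u\|^2\le16nL$.*

*Proof.* Let $t=-\frac1n\log|\det(A_k/R)|\ge0$. By the arithmetic–geometric mean inequality, $\|A_k^{-1}\|_F^2/n\ge e^{2t}/R^2$. Averaging $\Phi_k$ over $\mathcal R$ therefore gives
$$\frac\nu2\Big(\frac{\varepsilon r}{8R}\Big)^2e^{2t}\le n(2L+t).$$
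For large $C_0$, each of $\nu/2$, $\varepsilon r/(8R)$ and $1/n$ is at least $e^{-L}$. Hence $e^{2t}\le e^{4L}(2L+t)\le e^{6L+t}$, so $t\le6L$. Both claims follow. ∎

We next record some moments, writing $\|\cdot\|_m$ for the $L^m$ norm over $z$. Suppose $\nu\|u\|^2\le16nL$, that is, $\|u\|/\sqrt n\le4L^2/\sqrt{c_1}$. Since $\mathbb Es^{-4}<\infty$, both $\|(n+\psi)/s\|_4$ and $\|n+\psi\|_4$ are at most $Cn$. Also $\|\langle\theta,u\rangle\|_8\le C\|u\|/\sqrt n$. Independence of $s$ and $\theta$ then gives
$$
\|Y\|_4\le\frac{CnL^2}{\sqrt{c_1}},\qquad\|Z\|_2\le\frac{Cn^2L^3}{c_1},\qquad\|\alpha\|_2\le\frac{C\sqrt{c_1}}L.\tag{4}
$$

**Lemma 8.** *Suppose $\nu\|u\|^2\le16nL$. Let $v$ be convex on $\mathbb R^n$, with $v(u)=0$ and $0\le v(z)\le e^{-L}(1+\|z\|)$. Then*
$$\mathbb E\big[\min\{v(z)^\kappa,1\}\,(Y+\kappa)\big]\le\kappa/18.$$

*Proof.* A nonnegative convex function of linear growth is Lipschitz, so $\ell_t=(v+t)^\kappa$ is Lipschitz for $t>0$. Convexity and $v(u)=0$ give, almost everywhere,
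$$\langle\nabla\ell_t(z),z-u\rangle\ge\kappa(v+t)^{\kappa-1}v.$$
Multiply by $hq$, where $h=(1+\alpha)_+$, and integrate by parts. There is no boundary term at infinity, and none at the origin because $\|z\|^{n-1}q(z)=O(\|z\|^4)$. Letting $t\downarrow0$ and writing $\ell=v^\kappa$, dominated convergence gives
$$\mathbb E[\ell D]\ge\kappa\,\mathbb E[\ell h],\qquad D=-\frac{\operatorname{div}\big(hq\,(z-u)\big)}q.$$
On $\{\alpha<-1\}$ we have $D=0$. On $\{\alpha>-1\}$, the identity $\langle g,z\rangle=n+\psi$ gives
$$D=(1+\alpha)(\psi-\langle g,u\rangle)-\alpha+\nu\|u\|^2=-Y+\alpha(\psi-1).$$
Rearranging, and using $\ell\le1+s$, the Cauchy–Schwarz inequality and (4), we obtain
$$
\mathbb E\big[\ell\,\mathbf 1_{\alpha>-1}(Y+\kappa)\big]\le\mathbb E\big[\ell\,\mathbf 1_{\alpha>-1}\,\alpha(\psi-1-\kappa)\big]\le C\sqrt{c_1}/L.
$$
This is at most $\kappa/36$ for small $c_1$.

It remains to replace $\ell\,\mathbf 1_{\alpha>-1}$ by $\min\{\ell,1\}$. Let
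$$\mathcal T=\{s^2>50L\}\cup\{n\langle\theta,u\rangle^2>20L\|u\|^2\}.$$
The usual tail bounds for $\chi^2$ variables and spherical caps give $\mathbb P(\mathcal T)\le8e^{-10L}$. Outside $\mathcal T$ we have $|\alpha|\le4\sqrt{1000c_1}<1$ and $1+s\le e^L$, so the two functions agree. On $\mathcal T$ they differ by at most $1+s$. By Hölder's inequality, the replacement costs at most
$$\|1+s\|_4\,(\|Y\|_4+1)\,\mathbb P(\mathcal T)^{1/2}\le CnL^2e^{-5L}/\sqrt{c_1}.$$
Since $n\le e^L$, this is at most $\kappa/36$ for large $C_0$. ∎

**Proof of Theorem 1.** Set $X_k=B_k(\beta Y+\beta^2Z)-\beta\kappa B_k'$. Lemma 6 gives the first claim. Now condition on $\mathcal F_{k-1}$. By Lemma 7, the bounds (4) apply.

Draw all $M$ scenarios of the iteration in advance, independently of $(z,U)$. Let $\bar F$ be the average of their barrier functions. It is convex, and $\tilde f=\bar F(x^{\rm trial})$. Call the batch *good* if all its sets contain $B(0,r)\cup\{x_*\}$ and $\bar F(x_*)\le f(x_*)+\varepsilon/8$. Assumptions 2 and 3 give
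$$\mathbb P(\text{not good})\le2M\eta+e^{-M\varepsilon^2/(128\sigma^2)}\le\frac{Cc_3}{nL^3}+e^{-7L},$$
where the middle exponential is read as $0$ if $\sigma=0$.

Fix a good batch. The convex set $\mathcal E=\{(y,t):\bar F(y)\le2+t\}$ contains $B(0,r)\times[-1,\infty)$. Its gauge $\gamma(y,t)=\inf\{m>0:(y,t)/m\in\mathcal E\}$ is therefore finite and convex, with $\gamma(y,\tau-2)\le\max\{\|y\|/r,2\}$. Define the convex function
$$v(z)=e^{-2L}\big(\gamma(x_k+A_kz,\tau-2)-1\big)_+.$$
Since $\|x_k\|\le R$ and $\|A_k\|_{\rm op}\le R$, we have $v(z)\le e^{-L}(1+\|z\|)$. Convexity gives $\bar F(x)\le\bar F(x_*)+\varepsilon/8\le\tau$, so $v(u)=0$.

The iteration is successful exactly when $(x_k+A_kz,\tau-2)/(1+w)\in\mathcal E$. As $w$ has no atoms,
$$\mathbb P(B_k=1\mid z,\text{batch})=\mathbb P\big(U^{3L}<v(z)\mid z,\text{batch}\big)=\min\{v(z)^\kappa,1\}.$$
Apply Lemma 8 to good batches and (4) to the others. For small $c_3$ and large $C_0$,
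$$\mathbb E[B_k(Y+\kappa)]\le\kappa/18+\mathbb P(\text{not good})(\|Y\|_1+1)\le\kappa/9.$$
For small $c_2$, (4) also gives $\beta\|Z\|_2\le\kappa/18$. Finally, $B_k+B_k'=1$ whenever $w\le e^{-L}$, an event of probability $1/e>1/3$. Therefore
$$
\frac{\mathbb EX_k}\beta=\mathbb E[B_k(Y+\kappa)]+\beta\,\mathbb E[B_kZ]-\kappa\,\mathbb E[B_k+B_k']\le\frac\kappa9+\frac\kappa{18}-\frac\kappa3=-\frac\kappa6.
$$
The second moment bound follows from $|X_k|\le\beta(|Y|+\beta Z+\kappa)$ and (4). ∎

**Proof of Corollary 2.** Let $T$ be the first index $k$ such that $k=N$, or a point was returned before iteration $k$, or $\max_{\mathcal R}\Phi_k>2nL$. For each $x\in\mathcal R$, consider the martingale
$$\sum_{k<\min\{j,T\}}\big(X_k-\mathbb E(X_k\mid\mathcal F_{k-1})\big),\qquad j=0,\dots,N.$$
Its final variance is at most $CN\beta^2n^2L^4/c_1\le Cc_2nL^2/c_1$. By Kolmogorov's maximal inequality and a union bound, all $2n$ martingales stay below $nL$ with probability at least $1-Cc_2/c_1\ge1/2$.

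Suppose this happens and no point is ever returned. Since $\Phi_0(x)\le\nu/2\le1$, Theorem 1 gives
$$\Phi_T(x)\le1+nL-T\beta\kappa/6\le2nL\qquad\text{for all }x\in\mathcal R.$$
Hence $T=N$. But then $\Phi_N(x)\le1-8nL<-6nL$, which contradicts Lemma 7. ∎

### A.2 Main convergence result

**Proof of Theorem 3.** There are at most $2L$ levels, with at most $4L$ runs each. The total number of iterations is thus at most $8L^2N=O(n^3L^8)$, and this is at most $e^{4L}$ for large $C_0$. Each iteration has at most $M$ episodes and at most one failure. This proves both counts.

Since $p(0)\le\eta$, we can choose $x_*$ with $p(x_*)\le\eta$ and $f(x_*)\le f_\eta+\varepsilon/8$. We exclude two kinds of error.

First, Algorithm 1 might return a point with $p>\delta$ or $f>\tau+\varepsilon/4$. A returned point has passed $M$ fresh episodes with average cost at most $\tau+2e^{-L}\le\tau+\varepsilon/8$. For a trial point with $p>\delta$, this has probability at most $e^{-\delta M}\le e^{-7L}$. For one with $f>\tau+\varepsilon/4$, it has probability at most $e^{-7L}$ by Assumption 2. Over all iterations, the probability of such an error is at most $e^{-3L}\le\zeta/2$.

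Second, all runs at some level $\tau\ge f(x_*)+\varepsilon/4$ might return nothing. By Corollary 2, this has probability at most $2L\cdot2^{-3L}\le\zeta/2$.

If neither error occurs, then throughout the bisection
$$p(\hat x)\le\delta,\qquad f(\hat x)\le\tau_++\varepsilon/4,\qquad\tau_-\le f(x_*)+\varepsilon/4.$$
At termination, $f(\hat x)\le f(x_*)+5\varepsilon/8\le f_\eta+\varepsilon$. ∎

**Proof of Corollary 4.** By the Borel–Cantelli lemma, almost surely $p(\hat x_j)\le4^{-j}$ and $f(\hat x_j)\le f_0+2^{-j}$ for all large $j$. By Fatou's lemma, both $p$ and $\mathbb E\min\{\tilde F_\omega,1\}=(1-p)f+p$ are lower semicontinuous. Every limit point therefore has $p=0$ and $f\le f_0$. ∎

## B Analysis of the test problems

### B.1 A matrix Hardy inequality

For a random $d\times d$ matrix $W$ with weakly differentiable density $\pi$, let $S=\nabla\log\pi(W)\in\mathbb R^{d\times d}$ and $J=\mathbb E[S^\top S]$. Thus $J$ is the sum, over the rows of $W$, of the diagonal blocks of the Fisher information.

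**Lemma 9.** *Suppose $J$ is finite and positive definite. Let $\mathbf a,\mathbf b\in\mathbb R^{d\times\lambda}$ with $\lambda\le d-2$, and suppose $P=W\mathbf a-\mathbf b$ has rank $\lambda$ almost surely. With $\Sigma=P^\top P$ and $\Gamma=\mathbf a^\top J^{-1}\mathbf a$,*
$$\mathbb E\operatorname{tr}(\Gamma\Sigma^{-1})\le\frac\lambda{(d-\lambda-1)^2}.$$

*Proof.* We follow the classical proof of Hardy's inequality, which corresponds to $\lambda=1$. For $t>0$ let $Q=(\Sigma+tI)^{-1}$. Differentiation gives
$$\sum_i\frac{\partial(PQ)_{il}}{\partial P_{ij}}=\big(dQ-Q\Sigma Q-\operatorname{tr}(\Sigma Q)\,Q\big)_{jl}.$$
The matrix on the right dominates $(d-\lambda-1)Q$, because $Q\Sigma Q\preceq Q$ and $\operatorname{tr}(\Sigma Q)\le\lambda$. The field $G(W)=PQ\mathbf a^\top J^{-1}$ is smooth and bounded, with bounded derivatives. By the chain rule,
$$\operatorname{div}G\ge(d-\lambda-1)\operatorname{tr}(\Gamma Q).$$
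Let $\Gamma^{-1/2}$ denote the pseudo-inverse of $\Gamma^{1/2}$. Since $\ker\Gamma=\ker\mathbf a$, integration by parts and the Cauchy–Schwarz inequality give
$$
\mathbb E\operatorname{div}G=-\mathbb E\big\langle SJ^{-1}\mathbf a\Gamma^{-1/2},\,PQ\Gamma^{1/2}\big\rangle\le\sqrt{\operatorname{rank}\Gamma}\,\sqrt{\mathbb E\operatorname{tr}(\Gamma Q)}.
$$
Hence $(d-\lambda-1)^2\,\mathbb E\operatorname{tr}(\Gamma Q)\le\lambda$. Let $t\downarrow0$ and use monotone convergence. ∎

### B.2 Information gained per round

For $x=(a,b)\in\mathcal X$ put $\rho=Wa-b$. A ratio of independent standard Gaussians has the Cauchy law, so
$$
p(x)=\frac{4\delta}\pi\arctan\frac{\|\rho\|}\varepsilon.\tag{5}
$$
In particular, $p(x)\le1/2$ on $\mathcal X$, and $p(x)\le\delta$ exactly when $\|\rho\|\le\varepsilon$.

Give $W$ a prior with independent rows, where $W_1\sim\mathcal N(0,I/d)$ and the other rows are $\mathcal N(0,I)$. Fix a deterministic algorithm. Let $\mathbb E_t$ denote expectation given its first $t$ observations. Let $S_t$ and $J_t$ be the quantities of Section B.1 for the posterior. Then $J_0=(2d-1)I$.

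We use three standard facts about a weakly differentiable density on $\mathbb R^d$ with finite covariance $V$, finite Fisher matrix $\mathcal I$ and differential entropy $\mathsf h$ (see Dembo et al., 1991):

- If it is a marginal of a joint density, then $\mathcal I$ is dominated by the corresponding block of the joint Fisher matrix.
- $\mathcal I\succeq V^{-1}$ (Cramér–Rao).
- $\mathsf h+\frac12\log\det\mathcal I\ge\frac d2\log(2\pi e)$ (Stam).

Applied to $W_1$, the first two facts show that $J_t$, when finite, is positive definite with $\log\det J_t\ge-\mathbb E_t\|W_1\|^2$. This integrable lower bound justifies the expectations below. The first and third facts give the following form of Efroimovich's (1979) inequality:
$$
I(W_1;\text{first }t\text{ observations})\le\tfrac12\,\mathbb E\log\det(J_t/d).\tag{6}
$$

In case (a) of Theorem 5, let $N_t$ count the failures at points of $\mathcal X$ in the first $t$ rounds, and let $\mu=8/d^2$. In case (b), let $N_t$ count the rounds used among the first $t$, and let $\mu=32\delta\lambda^2/d^2$. For $d\ge4$, we have $\mu\le1/2$ in both cases.

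**Lemma 10.** *For $d\ge4$ and every $t$, the matrix $J_t$ is almost surely finite, and*
$$\mathbb E\log\det J_t\le\log\det J_0+\mu\,\mathbb EN_t.$$

*Proof.* Rounds after the algorithm stops leave the posterior unchanged. In case (a), so do queries outside $\mathcal X$ and queries with $a=0$. We disregard these rounds, and take $\lambda=1$ in case (a).

In case (b) we strengthen the oracle. Replace the query points by a basis of a $\lambda$-dimensional subspace that contains them. Let $\mathbf a$ and $\mathbf b$ hold the two halves of the basis vectors as columns, and put $P=W\mathbf a-\mathbf b$. Reveal $\chi$, $\xi_0$ and, if $\chi=1$, the vector $y=P^\top\xi$. By linearity, these determine the original answers.

*Regularity.* Each likelihood factor is positive and smooth outside the algebraic set $\{W:\operatorname{rank}P<\lambda\}$. For a unit vector $e$, the equation $W\mathbf ae=\mathbf be$ has either no solution or a solution set of codimension $d$. The exceptional set thus has codimension at least $d-\lambda+1\ge2$. So the posterior is smooth on almost every line parallel to a coordinate axis. It is therefore weakly differentiable whenever its pointwise score is square integrable. The computation below proves this integrability by induction on $t$.

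*The recursion.* Let $\Xi$ be the gradient, with respect to $P$, of the log-likelihood of the next observation. Then $S_{t+1}=S_t+\Xi\mathbf a^\top$, and $\Xi$ has mean zero given $W$ and the past. Consequently,
$$\mathbb E_tJ_{t+1}=J_t+\mathbb E_t\big[\mathbf a\,\Xi^\top\Xi\,\mathbf a^\top\big].$$
With $\Gamma=\mathbf a^\top J_t^{-1}\mathbf a$, concavity of the log-determinant gives
$$
\mathbb E_t\log\det J_{t+1}-\log\det J_t\le\mathbb E_t\operatorname{tr}(\Gamma\,\Xi^\top\Xi).\tag{7}
$$
A finite bound on the right side also shows that $J_{t+1}$ is almost surely finite.

*Case (a).* By (5) and concavity of $\arctan$ on $[0,\infty)$, we have $\|\nabla_\rho p\|\le p/\|\rho\|$. Hence
$$\mathbb E_t(\|\Xi\|^2\mid W)=\frac{\|\nabla_\rho p\|^2}{p(1-p)}\le\frac{2p}{\|\rho\|^2}.$$
The function $p$ increases with $\|\rho\|$, while $\|\rho\|^{-2}$ decreases. By Chebyshev's association inequality and Lemma 9, the right side of (7) is at most
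$$2\,\mathbb E_t[p]\;\Gamma\,\mathbb E_t\|\rho\|^{-2}\le\frac{2\,\mathbb E_t[p]}{(d-2)^2}\le\mu\,\mathbb E_t(N_{t+1}-N_t).$$

*Case (b).* If $\chi=0$, then $\Xi=0$. If $\chi=1$, then $y=\Sigma^{1/2}y_0$ with $y_0$ standard Gaussian in $\mathbb R^\lambda$, and
$$\Xi=P\Sigma^{-1/2}(y_0y_0^\top-I)\Sigma^{-1/2}.$$
Since $\mathbb E(y_0y_0^\top-I)^2=(\lambda+1)I$, we get $\mathbb E_t(\Xi^\top\Xi\mid W)=4\delta(\lambda+1)\Sigma^{-1}$. By Lemma 9 and $\lambda\le d/4$, the right side of (7) is at most
$$\frac{4\delta\lambda(\lambda+1)}{(d-\lambda-1)^2}\le\mu.$$

Summing (7) over the rounds completes the proof in both cases. ∎

### B.3 Proof of Theorem 5

*The assumptions hold.* Assumptions 1 and 2 are immediate, and $B(0,r)\subset\mathcal X$. The ball $B(0,r)$ is cut only if $\chi=1$ and $\varepsilon|\xi_0|<r(1+\|W\|_{\rm op})\|\xi\|$. Since $\mathbb P(|\xi_0|\le t)\le t$, this has probability at most
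$$4\delta r(1+4\sqrt d)\sqrt d/\varepsilon\le10\delta\varepsilon/n^2.$$
As $L=O(\log(n/\varepsilon))$, this is at most $\eta$ for $n\ge n_0$, uniformly in $\varepsilon$.

*A solution locates $W_1$.* Let $W\in\mathcal G$. The point with $a=W_1/\|W_1\|$ and $b=Wa$ lies in $\mathcal X$, and has $p=0$ and $b_1=\|W_1\|$. If $(\hat a,\hat b)$ satisfies (2), then it lies in $\mathcal X$ and $\hat b_1\ge\|W_1\|-4\varepsilon$. By (5), it also satisfies $\|W\hat a-\hat b\|\le\varepsilon$. Therefore
$$
\|\hat a\|\le1\qquad\text{and}\qquad\langle W_1,\hat a\rangle\ge(1-10\varepsilon)\|W_1\|.\tag{8}
$$
A spherical cap of angle $\phi\le\pi/2$ has normalized measure at most $\sin^{d-1}\phi$. For fixed $\hat a$, the prior probability of (8) is thus at most $(20\varepsilon)^{(d-1)/2}$.

*Truncation.* Let $\bar N$ be the supremum over $W\in\mathcal G$ of the expected final value of the count $N_t$. We may assume that it is finite. Stop the algorithm as soon as the count exceeds $20\bar N$. By Markov's inequality, this loses at most $0.05$ of its success probability on each problem. Also stop it at a deterministic time $T$, chosen so large that at most a further $0.05$ is lost under the prior. A stopped algorithm outputs $0$.

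For large $d$ the prior gives $\mathcal G$ probability at least $0.95$. The truncated algorithm therefore achieves (8) with probability at least $0.95\cdot0.70-0.05>1/2$. It has $N_T\le20\bar N+1$ for every $W$.

*Comparison.* Fix the internal randomness of the algorithm. Data processing for the event (8), that is, Fano's inequality, gives
$$I(W_1;\text{observations})\ge\mathbb P\big((8)\text{ holds}\big)\,\frac{d-1}2\log\frac1{20\varepsilon}-\log2.$$
Combine this with (6) and Lemma 10, and average over the internal randomness:
$$
\frac{d-1}4\log\frac1{20\varepsilon}-\log2\le\frac d2\log2+\frac\mu2(20\bar N+1).
$$
For $\varepsilon\le\varepsilon_0$ and large $d$, it follows that $\bar N\ge c'd\log(1/\varepsilon)/\mu$ with an absolute constant $c'>0$. Substituting $\mu=8/d^2$ proves (a), and substituting $\mu=32\delta\lambda^2/d^2$ proves (b). ∎
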